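\documentclass[a4paper,runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Scon}{\mathbb{S}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\tw}{tw}

\begin{document}

\title{The Unavoidable Ordinal Motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Ordinal motifs explain a concept lattice through sets of objects
  that have the structure of a known scale. We determine which scales
  are needed for this and how large a motif can be guaranteed. Up to
  relabeling and the empty extent, the hereditary families with one
  scale of each size form an explicit three-parameter list. We call
  its members quantile scales. They include the nominal, ordinal,
  interordinal and contranominal scales. Every clarified context with
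  $N$ objects has a quantile motif of size $\log^*N-O(1)$, which is
  optimal up to the additive constant, and no nontrivial family can be
  dropped from the list. For breadth at most $k$, with $k\ge2$ fixed,
  the number of objects that forces a quantile motif of size $n$ is a
  tower of height exactly $k$ with $n^{\Theta(1)}$ on top. For order
  dimension at most $d$, with $d\ge2$ fixed, four families suffice and
  the guaranteed size is $\Theta(\log N/\log\log N)$.
\end{abstract}

\section{Introduction}

A large concept lattice has to be read in parts. Hirth, Horn, Stumme
and Hanika~\cite{motifs} proposed \emph{ordinal motifs} as these
parts. In the local full version of their notion, a motif is a set of
objects whose conceptual structure, with respect to all attributes of
the data, is that of a scale from a chosen tool-set. Each motif can be
translated into a short explanation~\cite{texts}. The tool-set in use
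consists of the standard scales of Formal Concept
Analysis~\cite{fca}. Four of its five families are \emph{hereditary}:
a part of a motif is a motif of the same kind. This makes incremental
search possible, and it keeps an explanation true when objects are
left out.

These works study how motifs can be found and used. They leave open
whether there is anything large to be found. Does every large data set
contain a large motif? Are the standard scales the right ones to look
for, and are there further hereditary families?

If attributes may be deleted as well as objects, the answer is known.
Every large clarified context has a large nominal, ordinal or
contranominal subcontext~\cite{doov,bb}. Deleting attributes, however,
destroys extents, and the objects of a nominal subcontext can carry
any closure system with closed singletons. Contranominal subcontexts
do give motifs, and they are forced once the number of concepts is
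superpolynomial in the number of objects~\cite{albano}. Unavoidable
substructures of certain infinite semilattices were studied
in~\cite{lmp,chakir}. The closest general principle is Fra\"iss\'e's
use of Ramsey's theorem for monomorphic and chainable
relations~\cite{fraisse}. It yields large subsets on which a relation
depends only on a linear order. It does not tell which closure systems
arise in this way, nor what the right bounds are.

In this work we answer the three questions. Throughout, scales are
compared up to relabeling and the empty extent. We introduce the
\emph{quantile scales} $\Q_n(a,b,j)$, in which a set of at least $j$
objects generates everything between its $a$-th smallest and its
$b$-th largest member. We show that they give all hereditary families
with one scale of each size (Theorem~\ref{thm:hereditary}). A tool-set
finds large motifs in all large clarified contexts if and only if it
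has infinitely many members in every nontrivial quantile family
(Theorem~\ref{thm:complete}). The standard scales fail this test.

Our main quantitative results are Theorems~\ref{thm:main}
and~\ref{thm:dim}. They determine the size of the quantile motif that
is guaranteed in a clarified context with $N$ objects. Here $k,d\ge2$
are fixed and $\log^{(i)}$ is the $i$-fold logarithm.
\begin{center}
  \begin{tabular}{l@{\qquad}l}
    \toprule
    contexts & guaranteed size\\ \midrule
    all & $\log^*N+O(1)$\\
    breadth at most $k$ & $(\log^{(k-1)}N)^{\Theta(1)}$\\
    order dimension at most $d$ & $\Theta(\log N/\log\log N)$\\
    \bottomrule
  \end{tabular}
\end{center}

The second line needs the most work. A closure operator of breadth $k$
is a relation of arity $k+1$, for which the Erd\H{o}s--Rado
bound~\cite{er} gives a tower of height $k+1$. Such a bound is known
to be one exponential too large for some geometric
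relations~\cite{em,cfpss}. We obtain the same saving for arbitrary
closure operators, by treating long and short lattices separately. For
the matching lower bound we isolate a class of colorings that can be
encoded in breadth $k$ and is preserved by a variant of the
Erd\H{o}s--Hajnal stepping-up construction~\cite{grs}. The examples
for the first line use a known hypergraph coloring~\cite{dlr,prw}.

\section{Quantile Scales}

We first fix notation. We then define the quantile scales and show
that they are recognized by a symmetry condition.

\subsection{Formal Concept Analysis}

We follow~\cite{fca}. All contexts $\K=(G,M,I)$ are finite. We write
$\phi(A)=A''$ for the closure operator on $G$, whose closed sets are
the extents. Thus $x\in\phi(A)$ iff $x$ has every attribute common to
$A$. We abbreviate $A\cup\{x\}$ and $A\setminus\{x\}$ by $A+x$ and
$A-x$, omit braces inside $\phi$, and put $[n]=\{1,\dots,n\}$. A
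context is \emph{clarified} if distinct objects have distinct intents;
nothing is required of the attributes. For $H\subseteq G$, the
subcontext $\K[H,M]$ has the closure operator $A\mapsto\phi(A)\cap H$.

\begin{definition}[motif, hereditary family]
  Two contexts are \emph{equivalent} if a bijection between their
  object sets maps the nonempty extents of one onto those of the
  other. A set $H\subseteq G$ is an \emph{$\Scon$-motif} of $\K$, of
  \emph{size} $|H|$, if $\K[H,M]$ is equivalent to $\Scon$. A
  \emph{hereditary family} is a sequence $(\Scon_n)_{n\ge1}$ such that
  $\Scon_n$ has $n$ objects and any $m\ge1$ of them form an
  $\Scon_m$-motif.
\end{definition}

\begin{remark}[The Empty Extent]
  The ordinal scale $([n],[n],\le)$ has no empty extent, but acquires
  one when the object $1$ is deleted. For this reason we disregard the
  empty extent. Equivalently, we give every context an attribute that
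  no object has, and from now on $\phi(\emptyset)=\emptyset$ holds in
  all contexts. The $\Scon$-motifs of a clarified context are then
  exactly the domains of the surjective local full scale-measures into
  $\Scon$ in the sense of~\cite{motifs}.
\end{remark}

An object $x\in A$ is \emph{redundant} in $A$ if $x\in\phi(A-x)$, and
$A$ is \emph{independent} if it has no redundant object. The nonempty
independent sets are the contranominal motifs. Their largest size is
the \emph{breadth} of $\K$. A context has \emph{Carath\'eodory number}
at most $k$ if $x\in\phi(A)$ always implies $x\in\phi(A_0)$ for some
$A_0\subseteq A$ with $|A_0|\le k$. This holds if the breadth is at
most $k$, since a minimal subset of $A$ with closure $\phi(A)$ is
independent. The \emph{order dimension} of $\K$ is the least number of
linear orders whose intersection is the inclusion order on its
extents. None of these three parameters increases when objects are
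deleted.

Finally, let $\tw_1(x)=x$ and $\tw_{i+1}(x)=2^{\tw_i(x)}$, and let
$\log^*N$ be the least $i$ with $\tw_i(2)\ge N$. We use the
Erd\H{o}s--Szekeres theorem~\cite{es} in the following form: a
sequence of $s^2$ distinct elements of a chain has a monotone
subsequence of length $s$.

\subsection{Definition and Parameters}

For a subset $A$ of a chain and $x\notin A$, the \emph{type} of $x$
over $A$ is the pair $(\lambda,\rho)$, where $\lambda$ elements of $A$
are smaller than $x$ and $\rho$ are larger.

\begin{definition}[quantile scale]
  Let $a,b\ge0$ and $j\ge\max(1,a+b)$ be integers, or let
  $(a,b,j)=(0,0,\infty)$. For $A\subseteq[n]$, let $q(A)$ consist of
  $A$ and all $x\in[n]\setminus A$ whose type over $A$ satisfies
  \begin{equation}\label{eq:quantile}
    \lambda\ge a,\qquad \rho\ge b,\qquad \lambda+\rho\ge j.
  \end{equation}
  The \emph{quantile scale} $\Q_n(a,b,j)$ is the context
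  $([n],\{q(A)\mid A\subseteq[n]\},\in)$. The sequence
  $(\Q_n(a,b,j))_{n\ge1}$ is a \emph{quantile family}, and motifs of
  these scales are \emph{quantile motifs}.
\end{definition}

Reversing $[n]$ exchanges $a$ and $b$. The first families are listed
in Table~\ref{tab:families}. The family $(0,0,1)$ is called
\emph{trivial}. All other quantile scales are clarified.

\begin{table}[t]
  \centering
  \caption{The quantile families with $j\in\{1,2,\infty\}$, up to
    reversal.}
  \label{tab:families}
  \begin{tabular}{l@{\quad}l@{\quad}l}
    \toprule
    $(a,b,j)$ & extents besides $\emptyset$ and $[n]$ & name\\ \midrule
    $(0,0,1)$ & none & trivial\\
    $(0,1,1)$ & initial segments & ordinal, $\mathbb{O}_n$\\
    $(0,0,2)$ & singletons & nominal, $\mathbb{N}_n$\\
    $(0,1,2)$ & singletons and initial segments
      & caterpillar, $\mathbb{N}_n\mid\mathbb{O}_n$\\
    $(1,1,2)$ & intervals & interordinal, $\mathbb{I}_n$\\
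    $(0,2,2)$ & an initial segment plus one object & \\
    $(0,0,\infty)$ & all sets & contranominal, $\mathbb{B}_n$\\
    \bottomrule
  \end{tabular}
\end{table}

\begin{proposition}[Parameters of Quantile Scales]\label{prop:param}
  \begin{enumerate}
  \item[i)] The map $q$ is the closure operator of $\Q_n(a,b,j)$, and
    every quantile family is hereditary.
  \item[ii)] If $j\ge n$, then $\Q_n(a,b,j)$ is contranominal. If
    $j<n$, then $j$ is the least size of a non-closed set, and there
    are exactly $a+b$ extents of size $n-1$.
  \item[iii)] For $n\ge j+2$, the scales $\Q_n(a,b,j)$ and
    $\Q_n(a',b',j')$ are equivalent iff $j=j'$ and
    $\{a,b\}=\{a',b'\}$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  i) The map $q$ is extensive and monotone, and it fixes all sets of
  size less than $j$. For $|A|\ge j$, let $\alpha$ be the $a$-th
  smallest and $\beta$ the $b$-th largest element of $A$, where
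  $\alpha=-\infty$ if $a=0$ and $\beta=\infty$ if $b=0$. Then
  $\alpha<\beta$, and $q$ adds the elements between them. This changes
  neither $\alpha$ nor $\beta$, so $q$ is idempotent. Heredity holds
  because \eqref{eq:quantile} refers only to the order on $A+x$.

  ii) The first claim is immediate. If $j<n$, then $a+1$ is redundant
  in $[j+1]$, so some $j$-set is not closed. Moreover, $[n]-x$ is
  closed iff $x\le a$ or $x>n-b$. We call these $a+b$ objects extreme.

  iii) Reversal gives one direction. For the other, by ii) it suffices
  to recover $\max(a,b)$ from the extents. Join $x<y$ by an edge if
  $[n]\setminus\{x,y\}$ is closed. By \eqref{eq:quantile}, this holds
  iff $y\le a+1$, or $x\ge n-b$, or both $x\le a$ and $y>n-b$. Hence
  the distinct non-extreme objects $a+1$ and $n-b$ have degrees $a$
  and $b$, and all other non-extreme objects have degree $0$. \qed
\end{proof}

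\subsection{Recognizing Quantile Scales}

\begin{definition}[homogeneous set]
  Let $\phi$ be a closure operator on a finite chain. A subset $H$ is
  \emph{$r$-homogeneous} if, for $A\subseteq H$ with $|A|\le r$ and
  $x\in H\setminus A$, the truth of $x\in\phi(A)$ depends only on the
  type of $x$ over $A$.
\end{definition}

Subsets of an $r$-homogeneous set are $r$-homogeneous, and the
property is invariant under reversal of the chain. The next lemma
shows that the closure axioms leave few possibilities for such a set.

\begin{lemma}[Homogeneous Sets Are Quantile Motifs]\label{lem:hom}
  Let $H$ be a nonempty $r$-homogeneous set for some linear order on
  the objects of $\K$. If $\K$ has Carath\'eodory number at most $r$,
  or if $|H|\le r+2$, then $H$ is a quantile motif.
\end{lemma}
\begin{proof}
  We work in $\K[H,M]$ and put $n=|H|$. If all sets are closed, then
  $H$ is contranominal. Otherwise let $j$ be the least size of a
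  non-closed set, so that $1\le j\le n-1$. Suppose that $j=n-1$. Then
  $H-x$ is closed for some number $b\le n-1$ of objects $x$. Listing
  these objects last gives an equivalence with $\Q_n(0,b,n-1)$.

  Now let $j\le n-2$. Either hypothesis gives $j\le r$. Let $D$ be the
  set of all $l\in\{0,\dots,j\}$ such that $x\in\phi(A)$ whenever $x$
  has type $(l,j-l)$ over $A$. By homogeneity $D$ is not empty. Thus
  every $(j+1)$-set has a redundant object, and the breadth is at most
  $j$.

  We claim that $D$ is an interval. Let $l,l'\in D$ with $l'\ge l+2$.
  As $n\ge j+2$, there are a $j$-set $A$ and objects $x,y$ of types
  $(l+1,j-l-1)$ and $(l',j-l')$ over $A$. Then $\min A<x<y$ and
  $y\in\phi(A)$. Over $A_1=(A-\min A)+y$, the object $x$ has type
  $(l,j-l)$. Hence $x\in\phi(A_1)\subseteq\phi(A)$, and so $l+1\in D$.
  This proves the claim.

  Write $D=\{a,\dots,j-b\}$, and let $x$ have type $(\lambda,\rho)$
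  over an arbitrary set $A$. The breadth is at most $j$ and smaller
  sets are closed, so $x\in\phi(A)$ iff $x$ lies in the closure of a
  $j$-subset of $A$. This holds iff some $l\in D$ satisfies
  $l\le\lambda$ and $j-l\le\rho$, that is, iff
  $\max(a,j-\rho)\le\min(j-b,\lambda)$. This is
  condition~\eqref{eq:quantile}. \qed
\end{proof}

Together with Ramsey's theorem, the lemma shows that large contexts
have large quantile motifs. This leads to the following problem.

\begin{problem}[Forcing Ordinal Motifs]\label{prob}
  Let $R(n)$ be the least $N$ such that every clarified context with
  at least $N$ objects has a quantile motif of size $n$. Define
  $R_k(n)$ and $D_d(n)$ in the same way for contexts of breadth at
  most $k$ and of order dimension at most $d$, respectively. How fast
  do these functions grow?
\end{problem}

\section{Unavoidable Ordinal Motifs}

In this section we treat $R(n)$ and $R_k(n)$. We return to $D_d(n)$ in
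Section~\ref{sec:data}.

\subsection{Finding Homogeneous Sets}

Let $F_r(n)$ be the least $N$ such that every closure operator on a
finite chain with at least $N$ elements has an $r$-homogeneous set of
size $n$. For the sake of the induction, we allow
$\phi(\emptyset)\ne\emptyset$ in this subsection.

The method of Erd\H{o}s and Rado~\cite{er} lets us replace the largest
element of a premise by one fixed element $z$. What remains is the
closure operator $B\mapsto\phi(B+z)$, with premises that are shorter
by one, together with the hypergraph of all $r$-sets $A$ with
$z\in\phi(A)$. Applying Ramsey's theorem to this hypergraph would cost
an additional exponential. We avoid this step. In a long lattice the
hypergraph can be made empty, and in a short lattice it can be made to
depend only on the new closure operator.

\begin{lemma}[Shortening Premises]\label{lem:step}
  Let $r,n\ge2$ and $u=F_{r-1}(n-1)+1$. Then
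  $F_r(n)\le 2^{3u^{2r+1}}$.
\end{lemma}
\begin{proof}
  Let $\phi$ be a closure operator on a chain $X$ with
  $|X|\ge2^{3u^{2r+1}}$. The \emph{height} of a closed set $C$ is the
  largest $i$ for which there are closed sets
  $C_0\subsetneq\dots\subsetneq C_i=C$. Comparable closed sets of equal
  height coincide.

  Possibly after reversing $X$, we construct $x_1<\dots<x_u$ with the
  following properties. Let $\mathcal B_j$ be the set of all subsets
  of $\{x_1,\dots,x_{j-1}\}$ of size at most $r-1$, so that
  $|\mathcal B_j|\le u^{r-1}$. We require
  \begin{equation}\label{eq:end}
    x_i\in\phi(B+x_j)\iff x_i\in\phi(B+x_l)
    \qquad(i<j\le l,\ B\in\mathcal B_j),
  \end{equation}
  and in addition one of the following two conditions:
  \begin{enumerate}
  \item[(L)] $x_l\notin\phi(x_1,\dots,x_{l-1})$ for all $l$;
  \item[(S)] $\phi(B+x_j)$ and $\phi(B+x_l)$ have equal height for all
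    $j\le l$ and $B\in\mathcal B_j$.
  \end{enumerate}

  \textbf{Selection.} Start with a set $Y_0\subseteq X$. In step
  $j=1,\dots,u$, classify the elements $y\in Y_{j-1}$ by the sets
  $\phi(B+y)\cap\{x_1,\dots,x_{j-1}\}$ for $B\in\mathcal B_j$. Take a
  largest class, let $x_j$ be its least element, and let $Y_j$ be the
  rest of the class. This ensures \eqref{eq:end}, as does any finer
  classification. If there are never more than $p$ classes and
  $|Y_0|\ge(2p)^u$, then $|Y_j|\ge(2p)^{u-j}$ by induction, and the
  selection succeeds. For the stated classification we can take
  $p=2^{(u-1)u^{r-1}}$. Then $2p\le2^{u^r}$, so $L=2^{u^{r+1}}$
  elements suffice.

  \textbf{Long lattices.} Suppose that there are closed sets
  $C_0\subsetneq\dots\subsetneq C_{L^2}$. Pick
  $y_i\in C_i\setminus C_{i-1}$ for $1\le i\le L^2$. This sequence has
  a monotone subsequence of length $L$, which we may assume to be
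  increasing. Use it as $Y_0$. No $y_i$ lies in the closure of its
  predecessors, so (L) holds.

  \textbf{Short lattices.} Otherwise the height takes at most $L^2$
  values. Put $Y_0=X$, and in step $j$ classify $y$ also by the heights
  of $\phi(B+y)$ for $B\in\mathcal B_j$. This ensures (S). Now we can
  choose $p$ with
  \[
    2p\le 2^{u^r}(L^2)^{u^{r-1}}=2^{u^r+2u^{2r}}\le2^{3u^{2r}},
  \]
  so $X$ is large enough.

  \textbf{Induction.} Put $z=x_u$. The map
  $\psi(B)=\phi(B+z)\cap\{x_1,\dots,x_{u-1}\}$ is a closure operator
  on $F_{r-1}(n-1)$ elements. Let $Z$ be an $(r-1)$-homogeneous set of
  size $n-1$ for $\psi$. We show that $H=Z+z$ is $r$-homogeneous for
  $\phi$.

  Let $A\subseteq H$ with $1\le|A|\le r$, and let $x\in H\setminus A$
  have type $(\lambda,\rho)$ over $A$. Put $y=\max A$ and
  $B=A-y\subseteq Z$. If $\rho\ge1$, then $x<y$, and \eqref{eq:end}
  shows that $x\in\phi(A)$ iff $x\in\psi(B)$. Here $x\in Z$ has type
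  $(\lambda,\rho-1)$ over $B$, so the answer depends only on
  $(\lambda,\rho)$. If $\rho=0$, then $y<x$ and $y\in Z$. Under (L) we
  always have $x\notin\phi(A)$. Under (S) we have
  \begin{align*}
    x\in\phi(B+y)&\iff\phi(B+x)=\phi(B+y)\\
    &\iff y\in\phi(B+x)\iff y\in\psi(B),
  \end{align*}
  where the last step is \eqref{eq:end}. Since $y$ has type
  $(\lambda-1,0)$ over $B$, the answer again depends only on
  $(\lambda,\rho)$.

  It remains to consider $A=\emptyset$. Under (L) no $x_l$ lies in
  $\phi(\emptyset)$. Under (S) all sets $\phi(x_l)$ have the same
  height, and $x_l\in\phi(\emptyset)$ iff this height is $0$. \qed
\end{proof}

\begin{proposition}[Size of Homogeneous Sets]\label{prop:upper}
  For all $r,n\ge1$ we have
  $F_r(n)\le F_r(n+r-1)\le\tw_r((2n)^{20})$.
\end{proposition}
\begin{proof}
  We first show $F_1(n)\le n^4$, where we may assume $n\ge2$. Any $n$
  elements of $\phi(\emptyset)$ are $1$-homogeneous. If there are
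  fewer, then more than $(n-1)^4$ elements lie outside
  $\phi(\emptyset)$, and we keep only these. For pairs $x<y$, consider
  the three transitive relations $\phi(x)=\phi(y)$,
  $\phi(x)\subsetneq\phi(y)$ and $\phi(x)\supsetneq\phi(y)$. A chain of
  $n$ elements in any one of them is $1$-homogeneous. If there is no
  such chain, label each element by the sizes of the longest chains of
  the three kinds that end in it. There are at most $(n-1)^3$ labels,
  so $n$ elements share a label. Their closures are pairwise
  incomparable, and so they are $1$-homogeneous.

  Now put $u_r=F_r(n+r-1)+1\ge2$, $w_r=4u_r^{2r+3}$ and
  $v_r=(2r+6)w_r$. Lemma~\ref{lem:step} gives $u_{r+1}\le2^{w_r}$.
  Since $4(2r+8)\le 2^{w_r}$, we obtain
  \[
    v_{r+1}\le4(2r+8)\,2^{(2r+5)w_r}\le2^{v_r}.
  \]
  Finally, $v_1=32u_1^5\le32(2n^4)^5\le(2n)^{20}$. Hence
  $u_r\le v_r\le\tw_r((2n)^{20})$. \qed
\end{proof}

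\subsection{Contexts Without Large Motifs}

For the lower bound we encode colorings of $(k+1)$-sets in contexts of
breadth at most $k$. The following property makes this possible. We
always list the arguments of a coloring in increasing order.

\begin{definition}[separating coloring]
  Let $k\ge2$. A coloring $c$ of the $(k+1)$-subsets of a chain by $0$
  and $1$ is \emph{separating} if
  \begin{equation}\label{eq:sep}
    c(w,x,B)=\max\bigl(c(w,v,B),\,c(v,x,B)\bigr)
  \end{equation}
  for every $(k-1)$-set $B$ and all $w<v<x<\min B$.
\end{definition}

In other words, $B$ cuts the elements below it into intervals, and the
color tells whether $w$ and $x$ lie in different intervals. In
particular, $c$ is non-increasing in its first argument and
non-decreasing in its second. A set is \emph{monochromatic} if all its
$(k+1)$-subsets have the same color.

\begin{lemma}[From Colorings to Contexts]\label{lem:encode}
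  For every separating coloring $c$ of the $(k+1)$-subsets of a finite
  chain $G$ there is a clarified context on $G$ of breadth at most $k$
  in which every quantile motif is monochromatic.
\end{lemma}
\begin{proof}
  The attributes are subsets of $G$, and the incidence is membership.
  We take all sets $S\cup C$, where $S$ is an initial segment, possibly
  empty, and $|C|\le k-2$. For each $(k-1)$-set $B$ and $w<\min B$ we
  also take
  \[
    E(w,B)=\{x\mid x\le w\}\cup\{x\mid w<x<\min B,\ c(w,x,B)=0\}\cup B.
  \]
  By \eqref{eq:sep}, this is the union of an initial segment and $B$.
  The context is clarified because all initial segments are
  attributes. We determine the redundant objects of a $(k+1)$-set
  $\{w,x\}\cup B$ with $w<x<\min B$.

  Every attribute consists of an initial segment and at most $k-1$
  further objects. If it contains the $k$-set $B+x$, then its initial
  segment meets $B+x$ and therefore contains $w$. So $w$ is redundant,
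  and the breadth is at most $k$. No $y\in B$ is redundant, as the
  attribute $\{v\mid v\le x\}\cup(B-y)$ shows.

  We claim that $x$ is redundant iff $c(w,x,B)=0$. If the color is
  $1$, then $E(w,B)$ contains $B+w$ but not $x$. Conversely, let an
  attribute contain $B+w$ but not $x$. Its initial segment lies below
  $x$, so it has the form $E(v,B)$ with $v<x$ and $c(v,x,B)=1$. If
  $w\le v$, then $c(w,x,B)=1$ by monotonicity. If $v<w$, then
  $c(v,w,B)=0$, and \eqref{eq:sep} again gives $c(w,x,B)=1$.

  Thus a $(k+1)$-set has two redundant objects if its color is $0$,
  and one otherwise. By heredity, all $(k+1)$-subsets of a quantile
  motif have the same number of redundant objects. \qed
\end{proof}

For distinct $x,y\in\{0,\dots,2^m-1\}$, let $\delta(x,y)\in[m]$ be the
position of the most significant binary digit in which they differ.
For $x<y<z$ we have the standard facts
\begin{equation}\label{eq:delta}
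  \delta(x,y)\ne\delta(y,z),\qquad
  \delta(x,z)=\max\bigl(\delta(x,y),\delta(y,z)\bigr).
\end{equation}
The next lemma adapts the stepping-up construction of Erd\H{o}s and
Hajnal~\cite{grs}. The bound on monochromatic sets is obtained by
their argument. To preserve \eqref{eq:sep}, we exchange the colors on
increasing patterns and reflect the chain on decreasing ones.

\begin{lemma}[Stepping Up]\label{lem:up}
  Let $s\ge k\ge3$. Suppose that the $k$-subsets of $[m]$ have a
  separating coloring $c'$ without a monochromatic set of size $s$.
  Then the $(k+1)$-subsets of $\{0,\dots,2^m-1\}$ have a separating
  coloring without a monochromatic set of size $2s+k-4$.
\end{lemma}
\begin{proof}
  For $x_0<\dots<x_k$ put $\delta_i=\delta(x_{i-1},x_i)$ and
  $\bar\delta_i=m+1-\delta_i$. Define
  \[
    c(x_0,\dots,x_k)=
    \begin{cases}
      1-c'(\delta_1,\dots,\delta_k)&\text{if }\delta_1<\dots<\delta_k,\\
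      c'(\bar\delta_1,\dots,\bar\delta_k)&\text{if }\delta_1>\dots>\delta_k,\\
      1&\text{in all other cases with }\delta_2<\delta_3,\\
      0&\text{in all other cases with }\delta_2>\delta_3.
    \end{cases}
  \]

  \textbf{Separation.} Fix a $(k-1)$-set $B$, which determines
  $\delta_3,\dots,\delta_k$, and let $w<v<x<\min B$. Put
  $e(y)=\delta(y,\min B)$. By \eqref{eq:delta} we have
  $e(w)\ge e(v)\ge e(x)$, and these values differ from $\delta_3$.
  Consider one of the three pairs $y<z$ from $\{w,v,x\}$. The tuple
  $(y,z,B)$ has $\delta_2=e(z)$. It has $\delta_1=e(y)>\delta_2$ if
  $e(y)>e(z)$, and $\delta_1<\delta_2$ if $e(y)=e(z)$. We verify
  \eqref{eq:sep} in three cases.
  \begin{enumerate}
  \item[a)] $e(x)>\delta_3$. All three pairs have $\delta_2>\delta_3$.
    If $\delta_3,\dots,\delta_k$ is not decreasing, all three colors
    are $0$. Otherwise $c(y,z,B)=0$ for $e(y)=e(z)$, and
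    \[
      c(y,z,B)=c'(m+1-e(y),\,m+1-e(z),\,\bar\delta_3,\dots,\bar\delta_k)
    \]
    for $e(y)>e(z)$. If $e(w),e(v),e(x)$ are distinct, then
    \eqref{eq:sep} follows from the same identity for $c'$. If not, one
    term of the maximum is $0$ and the other equals $c(w,x,B)$.
  \item[b)] $e(x)<\delta_3$ and $e(w)>e(x)$. A pair with
    $e(y)>e(z)=e(x)$ has $\delta_1>\delta_2<\delta_3$ and hence color
    $1$. The pair $(w,x)$ is of this kind, and so is one of $(w,v)$ and
    $(v,x)$.
  \item[c)] $e(w)=e(x)<\delta_3$. All three pairs have
    $\delta_1<\delta_2<\delta_3$, with the same
    $\delta_2,\dots,\delta_k$. If this common sequence is not
    increasing, all three colors are $1$. Otherwise the color is
    $1-c'(\delta_1,\dots,\delta_k)$, a non-decreasing function of
    $\delta_1$. Then \eqref{eq:sep} follows from
    $\delta(w,x)=\max(\delta(w,v),\delta(v,x))$.
  \end{enumerate}

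  \textbf{Monochromatic sets.} Suppose that $x_0<\dots<x_{2s+k-5}$ is
  monochromatic, and again put $\delta_i=\delta(x_{i-1},x_i)$. For
  $2\le i\le2s-3$, the tuple $(x_{i-2},\dots,x_{i+k-2})$ has color $0$
  if $\delta_i$ is a local maximum, and color $1$ if it is a local
  minimum. Maxima and minima alternate, so
  $\delta_1,\dots,\delta_{2s-2}$ has at most one interior extremum. It
  therefore contains a strictly monotone run of $s$ consecutive terms.

  Let $i_1<\dots<i_k$ be indices in this run. By \eqref{eq:delta}, the
  sequence $\delta_{i_1},\dots,\delta_{i_k}$ belongs to the tuple
  $(x_{i_1-1},x_{i_1},\dots,x_{i_k})$ if the run increases, and to
  $(x_{i_1-1},\dots,x_{i_k-1},x_{i_k})$ if it decreases. Hence the $s$
  values of the run, or their reflections, are monochromatic for $c'$.
  This is a contradiction. \qed
\end{proof}

\subsection{The Guaranteed Size of a Motif}

We can now answer the first two parts of Problem~\ref{prob}.

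\begin{theorem}[Unavoidable Ordinal Motifs]\label{thm:main}
  \begin{enumerate}
  \item[a)] For $k\ge2$ and $n\ge2^k$,
    \[
      \tw_k(n/2^k)<R_k(n)\le\tw_k\bigl((2n)^{20}\bigr).
    \]
    The upper bound holds for all $n\ge1$ and all contexts of
    Carath\'eodory number at most $k$.
  \item[b)] For $n\ge7$,
    \[
      \tw_{n-6}(2)<R(n)\le\tw_{n+2}(2).
    \]
  \end{enumerate}
  Both upper bounds also hold for contexts that are not clarified. In
  that case the motif may be trivial.
\end{theorem}
\begin{proof}
  a) \textbf{Upper bound.} Order the objects arbitrarily, and apply
  Proposition~\ref{prop:upper} and Lemma~\ref{lem:hom} with $r=k$.

  \textbf{Lower bound.} Let $m\ge1$. For $w<x<y$ in
  $\{0,\dots,2^m-1\}$, put $c(w,x,y)=1$ iff
  $\delta(w,y)\ne\delta(x,y)$. This coloring is separating, since
  $\delta(\cdot,y)$ is monotone below $y$. By \eqref{eq:delta}, the
  color is $1$ iff $\delta(w,x)>\delta(x,y)$. The consecutive
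  $\delta$-values of a monochromatic set are thus strictly monotone,
  and there is no such set of size $s_2=m+2$.

  Repeated application of Lemma~\ref{lem:up} gives a separating
  coloring of the $(k+1)$-subsets of a chain of $\tw_k(m)$ elements
  without a monochromatic set of size
  \[
    s_k=2s_{k-1}+k-4=2^{k-2}(m+2)-k+2 .
  \]
  The lemma applies at each step because $s_i\ge i+1$. Now take
  $m=\lfloor n/2^{k-2}\rfloor-2$. Then $m\ge n/2^k\ge1$ and
  $s_k\le n$. Lemma~\ref{lem:encode} provides the required context.

  b) \textbf{Upper bound.} By Lemma~\ref{lem:hom} with $r=n-2$ and by
  Proposition~\ref{prop:upper},
  \[
    R(n)\le F_{n-2}(n)\le\tw_{n-2}(6^{20})
    \le\tw_{n-2}(\tw_5(2))=\tw_{n+2}(2).
  \]

  \textbf{Lower bound.} Put $k=n-2\ge5$. We use the following result,
  in the form given by Pudl\'ak, R\"odl and Wesley~\cite{prw}; see
  also~\cite{dlr}. If $|G|<4\tw_{k-4}(2)$, then the $k$-subsets of $G$
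  can be colored red and blue so that every $(k+2)$-subset contains
  $k$-sets of both colors.

  Let $|G|=\tw_{n-6}(2)$. Take as attributes the red $k$-sets and all
  sets of size less than $k$. The context is clarified, and its only
  further extent is $G$. Suppose that $H$ is a $\Q_n(a,b,j)$-motif. A
  blue $k$-subset of $H$ is not closed in $\K[H,M]$, and no subset of
  size $n-1$ is closed. By Proposition~\ref{prop:param} we have $j=k$
  and $a=b=0$. But then no $k$-subset of $H$ is closed, although one of
  them is red. \qed
\end{proof}

\section{Heredity and Complete Tool-Sets}

Since quantile motifs occur in every large context, they occur in the
large members of any hereditary family. This determines the family.

\begin{theorem}[Classification of Hereditary Families]\label{thm:hereditary}
  Up to equivalence, the hereditary families $(\Scon_n)_{n\ge1}$ are
  exactly the quantile families. Moreover, every class of contexts
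  that is closed under equivalence and deletion of objects, and has
  members with arbitrarily many objects, contains an entire quantile
  family.
\end{theorem}
\begin{proof}
  We begin with the second claim. By Theorem~\ref{thm:main}, the class
  contains a scale $\Q_n(a_n,b_n,j_n)$ for every $n$. If
  $\min(n,j_n)$ is unbounded, then it contains all contranominal
  scales. Otherwise one parameter triple occurs infinitely often, and
  by heredity the class contains its entire family.

  Now let $(\Scon_n)$ be a hereditary family. Apply the second claim
  to the class of contexts equivalent to one of its members. Up to
  equivalence, this class has only one member of each size. Hence
  there is one triple $(a,b,j)$ such that every $\Scon_n$ is equivalent
  to $\Q_n(a,b,j)$. The converse is Proposition~\ref{prop:param}. \qed
\end{proof}

By Proposition~\ref{prop:param}, reversal accounts for all repetitions
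in the list. For each finite $j\ge1$ there are thus exactly
$\lfloor(j+2)^2/4\rfloor$ families, one for each unordered pair $a,b$
with $a+b\le j$.

In~\cite{motifs} the choice of the tool-set is left to the user. We
call a set $\mathcal O$ of scales \emph{complete} if, for every $n$,
each clarified context with sufficiently many objects has an
$\Scon$-motif of size at least $n$ for some $\Scon\in\mathcal O$. No
heredity is assumed here.

\begin{theorem}[Complete Tool-Sets]\label{thm:complete}
  A set of scales is complete iff it contains, up to equivalence,
  infinitely many members of each nontrivial quantile family.
\end{theorem}
\begin{proof}
  $\Rightarrow$: The members of a nontrivial quantile family are
  clarified, and all their motifs belong to the same family.

  $\Leftarrow$: Let $n\ge2$, and choose a contranominal scale of some
  size $s\ge n$ in $\mathcal O$. For each of the finitely many
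  nontrivial families with $j<s$, choose a member of size at least $n$
  in $\mathcal O$. Let $t$ be the largest size chosen. A clarified
  context with at least $R(t)$ objects has a $\Q_t(a,b,j)$-motif, which
  is nontrivial. If $j\ge s$, this motif contains a contranominal
  motif of size $s$. Otherwise it contains the chosen member of its own
  family. \qed
\end{proof}

\begin{remark}[Standard Scales and Crowns]
  The five standard families do not form a complete tool-set. Indeed,
  a caterpillar scale of any size has no standard motif of size
  $s\ge3$. Any $s$ of its objects have closed singletons and exactly
  one extent of size $s-1$, which is true of no standard scale.

  Admitting crowns does not weaken the lower bounds in
  Theorem~\ref{thm:main} either. A crown of size $s\ge4$ has no extent
  of size $s-1$ and has a non-closed pair. The first fact excludes it
  from the examples in a), where initial segments are closed. The
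  second excludes it from those in b).
\end{remark}

\section{Applying Quantile Motifs to Data Sets}\label{sec:data}

For data with a low-dimensional concept lattice, the standard tool-set
lacks only the caterpillar scales.

\begin{theorem}[Motifs in Bounded Dimension]\label{thm:dim}
  Let $d\ge2$ and $n\ge3$. Every clarified context of order dimension
  at most $d$ with at least $(2n)^{n2^{d-1}}$ objects has an ordinal,
  nominal, interordinal or caterpillar motif of size $n$. Moreover,
  \[
    (n-1)^{n-2}<D_d(n)\le(2n)^{n2^{d-1}}.
  \]
\end{theorem}
\begin{proof}
  \textbf{Reduction to intervals.} Let $\le_1,\dots,\le_d$ be linear
  orders on the extents whose intersection is inclusion. They order
  the objects through the injection $g\mapsto\phi(g)$. Applying the
  Erd\H{o}s--Szekeres theorem $d-1$ times, we find a set $X$ of
  $(2n)^n$ objects on which each $\le_i$ agrees with $\le_1$ or with
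  its reverse. Order $X$ by $\le_1$. An object $g$ lies in an extent
  $E$ iff $\phi(g)\le_iE$ for all $i$. Hence $E\cap X$ is an interval
  of $X$.

  If the closures of $n$ objects in $X$ form a chain, we have an
  ordinal motif. Otherwise these closures split into at most $n-1$
  antichains. So there is a set $X_0\subseteq X$ of $(2n)^{n-1}$
  objects with pairwise incomparable closures. We work in $\K[X_0,M]$,
  where singletons are closed and extents are intervals. Assume that it
  has no nominal or interordinal motif of size $n$.

  \textbf{Splitting off an object.} We claim that every
  $U\subseteq X_0$ with $|U|\ge2nm$, where $m\ge1$, contains an object
  $x$ and a set $V$ with
  \begin{equation}\label{eq:split}
    |V|\ge m,\qquad x\notin\phi(V),\qquad
    V\subseteq\phi(x,v)\text{ for all }v\in V.
  \end{equation}
  Let $Y$ consist of the elements of $U$ in positions
  $m,2m,\dots,2nm$. Suppose that some $x<y<z$ in $Y$ satisfy
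  $z\in\phi(x,y)$ and $x\notin\phi(y,z)$. Put $V=U\cap[y,z]$. Then
  $\phi(V)=\phi(y,z)$. For $v\in V$, the interval $\phi(x,v)$ contains
  $y$, hence $z$, and hence $V$. So \eqref{eq:split} holds. The mirror
  image of this situation is treated in the same way.

  In the remaining case, all $x<y<z$ in $Y$ satisfy
  \[
    z\in\phi(x,y)\iff x\in\phi(y,z).
  \]
  Fix $y$. The left statement stays true when $x$ or $z$ is decreased,
  and the right one when $x$ or $z$ is increased, as long as $x<y<z$.
  Their common truth value therefore depends only on $y$. Assign
  arbitrary values to the two ends of $Y$, and choose $n$ elements with
  the same value. If it is true, any two of them generate all $n$, and
  the motif is nominal. If it is false, any two generate just the
  chosen elements between them, and the motif is interordinal. Both
  were excluded, which proves the claim.

  Applying the claim $n-1$ times gives nonempty sets
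  $X_0\supseteq\dots\supseteq X_{n-1}$ and objects $x_i\in X_{i-1}$
  such that $x_i\notin\phi(X_i)$ and $X_i\subseteq\phi(x_i,v)$ for all
  $v\in X_i$. Choose $x_n\in X_{n-1}$. Within $\{x_1,\dots,x_n\}$, a
  set of at least two objects with least index $i$ generates exactly
  $\{x_i,\dots,x_n\}$. This is a caterpillar motif.

  \textbf{Lower bound.} Take the complete $(n-1)$-ary tree of depth
  $n-2$. The objects are its leaves, and each node is an attribute of
  the leaves below it. The order dimension is at most two: put
  $\emptyset$ first and list the nodes in postorder, once from the left
  and once from the right.

  Suppose that $H$ is a $\Q_n(a,b,j)$-motif. Its singletons are closed,
  and any two of its extents are nested or disjoint. By
  Proposition~\ref{prop:param}, this forces $j=2$ and $a+b\le1$. A
  nominal motif of size $n$ needs a node with $n$ children. A
  caterpillar has nested extents of sizes $2,\dots,n$, and so needs
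  $n-1$ inner nodes on one branch. The tree has neither. \qed
\end{proof}

Inverting the bounds of Theorems~\ref{thm:main} and~\ref{thm:dim}
gives the table in the introduction. The bounds also tell how many
motifs are needed to account for all objects.

\begin{corollary}[Decomposition into Motifs]
  In the worst case, the least number of quantile motifs into which
  the $N$ objects of a clarified context can be partitioned is
  $(1+o(1))N/\log^*N$. It is $N/(\log^{(k-1)}N)^{\Theta(1)}$ for
  breadth at most $k$, and $\Theta(N\log\log N/\log N)$ for order
  dimension at most $d$, where $k,d\ge2$ are fixed.
\end{corollary}
\begin{proof}
  Let $f(N)$ be the guaranteed motif size for the class in question.
  Each class is closed under deletion of objects. We can thus remove
  motifs of size $f(\lceil\sqrt N\rceil)$ until fewer than $\sqrt N$
  objects remain, and take these as singletons. This gives at most
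  $N/f(\lceil\sqrt N\rceil)+\sqrt N$ parts. Conversely, a context whose
  largest quantile motif has size $f(N)$ needs at least $N/f(N)$ parts.
  The two theorems give the stated estimates for both expressions.
  \qed
\end{proof}

\subsubsection*{Basic Meanings}
The additional families can be put into words in the same manner as
the standard scales in~\cite{texts}. All statements refer to the
objects of the motif.

\begin{description}
\item[Caterpillar:] The objects form a \textbf{taxonomy in which one
    object branches off at each level}.
\item[$\Q_n(0,0,j)$:] The objects are \textbf{in general position}.
  Fewer than $j$ of them are singled out by their common attributes,
  and whatever $j$ of them share is shared by all.
\item[$\Q_n(a,b,j)$:] The objects form a \textbf{ranking with
    outliers}. Groups of fewer than $j$ objects are singled out by
  their common attributes. For any other group, a further object has
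  all the common attributes exactly if it ranks above at least $a$ and
  below at least $b$ members of the group.
\end{description}

\section{Discussion and Conclusion}

The tool-set for ordinal motifs is less a matter of choice than it
appears. If large local full motifs are to be found in all large
clarified data sets, then the nontrivial quantile families are both
necessary and sufficient. Heredity leads to the same list. The four
hereditary standard families are among its first entries, and in
bounded order dimension only the caterpillars have to be added.

Our bounds concern the worst case, and they show that the guaranteed
motifs are small. Larger motifs therefore reflect special features of
a data set and cannot be expected from its size alone. Note also that
our decomposition partitions the objects. It need not reflect every
concept, as the coverings of~\cite{texts} aim to do.

Two questions remain open. First, Theorem~\ref{thm:main} fixes the
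height of the tower for $R_k(n)$, but places the exponent of $n$ at its
top only between $1$ and $20$. We have not optimized the latter value.
Second, Theorem~\ref{thm:hereditary} concerns infinite families. A
single scale can have equivalent subscales in each size without being
a quantile scale, as the crown on four objects shows. We do not know a
classification of these finite exceptions.

\begin{thebibliography}{99}

\bibitem{albano} Albano, A., Chornomaz, B.: Why concept lattices are
  large: extremal theory for generators, concepts, and VC-dimension.
  Int. J. Gen. Syst. 46 (2017)

\bibitem{bb} Balogh, J., Bollob\'as, B.: Unavoidable traces of set
  systems. Combinatorica 25 (2005)

\bibitem{chakir} Chakir, I., Pouzet, M.: Infinite independent sets in
  distributive lattices. Algebra Universalis 53 (2005)

\bibitem{cfpss} Conlon, D., Fox, J., Pach, J., Sudakov, B., Suk, A.:
  Ramsey-type results for semi-algebraic relations. Trans. Amer. Math.
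  Soc. 366 (2014)

\bibitem{doov} Ding, G., Oporowski, B., Oxley, J., Vertigan, D.:
  Unavoidable minors of large 3-connected binary matroids. J. Combin.
  Theory Ser. B 66 (1996)

\bibitem{dlr} Duffus, D., Lefmann, H., R\"odl, V.: Shift graphs and
  lower bounds on Ramsey numbers $r_k(l;r)$. Discrete Math. 137 (1995)

\bibitem{em} Eli\'a\v{s}, M., Matou\v{s}ek, J.: Higher-order
  Erd\H{o}s--Szekeres theorems. Adv. Math. 244 (2013)

\bibitem{er} Erd\H{o}s, P., Rado, R.: Combinatorial theorems on
  classifications of subsets of a given set. Proc. London Math. Soc.
  (3) 2 (1952)

\bibitem{es} Erd\H{o}s, P., Szekeres, G.: A combinatorial problem in
  geometry. Compositio Math. 2 (1935)

\bibitem{fraisse} Fra\"iss\'e, R.: Theory of Relations, revised
  edition. North-Holland (2000)

\bibitem{fca} Ganter, B., Wille, R.: Formal Concept Analysis:
  Mathematical Foundations. Springer (1999)

\bibitem{grs} Graham, R.L., Rothschild, B.L., Spencer, J.H.: Ramsey
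  Theory, 2nd edition. Wiley (1990)

\bibitem{motifs} Hirth, J., Horn, V., Stumme, G., Hanika, T.: Ordinal
  motifs in lattices. arXiv:2304.04827 (2023)

\bibitem{texts} Hirth, J., Horn, V., Stumme, G., Hanika, T.: Automatic
  textual explanations of concept lattices. arXiv:2304.08093 (2023)

\bibitem{lmp} Lawson, J.D., Mislove, M., Priestley, H.A.: Infinite
  antichains in semilattices. Order 2 (1985)

\bibitem{prw} Pudl\'ak, P., R\"odl, V., Wesley, W.J.: A lower bound on
  the Ramsey number $R_k(k+1,k+1)$. arXiv:2412.16637, published
  version (2026)

\end{thebibliography}

\end{document}
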